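# Sharp Dimension Bounds for Limit Sets of Quasimonotone Variational Inequalities with a Dual Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quasimonotone variational inequalities in $\mathbb R^n$ whose dual problem is solvable, with no restriction on the zeros of the operator. For a continuous operator, every limit set of the projected dynamical system is a topological torus of dimension at most $n/2$, and this bound is sharp. For a Lipschitz operator and $n\ge4$, the largest possible covering dimension of a cluster set of the self-adaptive forward-backward-forward algorithm is $n-2$. In fact, for every continuum $Z\subset\mathbb R^{n-4}$, there is a problem on which the unrelaxed algorithm has a cluster set homeomorphic to $Z\times\mathbb T^2$.

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and let $f:\mathbb R^n\to\mathbb R^n$. The variational inequality asks for $u\in C$ such that
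$$\langle f(u),x-u\rangle\ge0,\quad\forall x\in C.\tag{1}$$
We write $\mathrm{Sol}(C,f)$ for its solution set and
$$\mathrm{Sol}^d(C,f)=\{u\in C:\langle f(x),x-u\rangle\ge0,\ \forall x\in C\}$$
for the dual solution set. Two standard approaches to (1) are the projected dynamical system
$$\dot u(t)\in-f(u(t))-N_C(u(t)),\tag{2}$$
where $N_C$ is the normal cone, and Tseng's forward-backward-forward algorithm [1].

Boţ, Csetnek and Vuong [2] proved convergence of Tseng's algorithm for pseudomonotone operators. For quasimonotone operators, Liu and Yang [3] and Yin and Hussain [4] proved convergence when $\mathrm{Sol}^d(C,f)\neq\varnothing$ and only finitely many zeros of $f$ in $C$ lie outside it. Their reduction to finitely many cluster points remains in use [5]. A dual solution alone suffices for computing approximate solutions efficiently [6], but this does not describe where the iterates go.

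It is therefore natural to ask how large the limit set can be when finiteness is dropped. For monotone operators, the theorem of Dafermos and Slemrod [7] shows that (2) acts by isometries on each compact limit set. Such a set is then a torus of dimension at most $n/2$. Quasimonotone flows need not be nonexpansive, so this argument is unavailable.

In this paper, we determine the maximal dimension in both continuous and discrete time, assuming a dual solution. For (2) it is still $\lfloor n/2\rfloor$. For the algorithm of [4] it is $n-2$ when $n\ge4$. Although the steps are square summable, their discretization errors can move the iterates through an arbitrary continuum of tori.

The preparatory decomposition into tori is a nonsmooth counterpart of Carrière's theorem on Riemannian flows [8]. It uses local groups, as in [9], and Schwartzman's averaging argument [10]. The bound $n/2$ is motivated by the obstructions of Tompkins [11] and Otsuki [12] to isometric immersions. Our sets need not be smooth, so we replace curvature by an Alexandrov–Bakelman–Pucci contact argument and treat the borderline case separately.

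## 2. Preliminaries

The operator $f$ is *quasimonotone on $C$* if, for $v,w\in C$, $\langle f(v),w-v\rangle>0$ implies $\langle f(w),w-v\rangle\ge0$. A *continuum* is a nonempty compact connected set. The torus $\mathbb T^0$ is a point, and dimension means covering dimension. For $v\in C$, put
$$K(v)=\{-tf(v)-\nu:\ t\ge0,\ \nu\in N_C(v)\}.$$

**Lemma 1.** *Let $f$ be quasimonotone on $C$, $p\in K(v)$, $q\in K(w)$ and $x^*\in\mathrm{Sol}^d(C,f)$. Then*
$$\max\{\langle p,w-v\rangle,\langle q,v-w\rangle\}\ge0,\qquad\langle p,x^*-v\rangle\ge0.$$

*Proof.* If $\langle p,w-v\rangle<0$, then $\langle f(v),w-v\rangle>0$. Hence $\langle f(w),w-v\rangle\ge0$ and $\langle q,v-w\rangle\ge0$. The second inequality follows from the definitions. □

We use the following known results.

**(F1)** A locally compact local group is locally isomorphic to a topological group [13].

**(F2)** A locally compact group has an open subgroup $G'$ with arbitrarily small compact normal subgroups $N$ such that $G'/N$ is a Lie group. A locally Euclidean group is a Lie group [14].

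**(F3)** A minimal equicontinuous flow on a compact metric space is conjugate to a translation flow on a compact connected abelian group [15].

**(F4)** An upper semicontinuous map with nonempty compact values in $\mathbb R^n$ is lower semicontinuous outside a meagre set [16].

**(F5)** If $g$ is bounded and Lipschitz on $\mathbb R^n$, the function
$$\psi(x)=\sup_y\inf_w\big[g(w)+|w-y|^2/(2\varepsilon)-|y-x|^2/\varepsilon\big]$$
has a Lipschitz gradient and tends uniformly to $g$ as $\varepsilon\downarrow0$ [17].

**(F6)** A compact subset of $S^{n-1}$ with empty relative interior has dimension at most $n-2$ [18].

## 3. Main Results

We consider the following conditions.

**(C1)** $f$ is continuous, and quasimonotone on $C$.

**(C2)** $f$ is Lipschitz continuous on $\mathbb R^n$.

**(C3)** $\mathrm{Sol}^d(C,f)\ne\varnothing$.

**Algorithm 1** ([4]). Choose $u^0\in\mathbb R^n$, $\lambda_0>0$, $\delta\in(0,1)$ and $\mu_k\in(0,1]$ with $\liminf\mu_k>0$. Compute
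$$\begin{aligned}v^k&=P_C(u^k-\lambda_kf(u^k)),\\u^{k+1}&=(1-\mu_k)u^k+\mu_k\big(v^k+\lambda_k(f(u^k)-f(v^k))\big),\\\lambda_{k+1}&=\min\{\lambda_k,\ \delta|u^k-v^k|/|f(u^k)-f(v^k)|\}.\end{aligned}$$
The quotient is read as $+\infty$ if its denominator vanishes.

**Remark 2.** Put $p^k=u^{k+1}-u^k$. Since $u^k-\lambda_kf(u^k)-v^k\in N_C(v^k)$, we have $p^k\in K(v^k)$. Under (C2), $|p^k|=O(|u^k-v^k|)$. Estimates (22)–(25) of [4] use only (C2) and (C3). For $x^*\in\mathrm{Sol}^d(C,f)$, they show that $|u^k-x^*|$ converges and give the first bound in
$$\sum_k|u^k-v^k|^2<\infty,\qquad\sum_k|\langle p^k,v^k-x^*\rangle|<\infty.\tag{3}$$
The second follows by expanding $|u^{k+1}-x^*|^2$ and using $\langle p^k,x^*-v^k\rangle\ge0$.

**Theorem 3.** *Assume (C1) and (C3). The limit set of every locally absolutely continuous solution $u:[0,\infty)\to C$ of (2) is homeomorphic to $\mathbb T^m$ with $0\le m\le n/2$. Every such $m$ occurs.*

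**Theorem 4.** *Assume (C1)–(C3). If Algorithm 1 does not converge, its cluster set is a disjoint union of topological tori of dimensions between $1$ and $n/2$. If $n\ge3$, the cluster set has dimension at most $n-2$.*

**Theorem 5.** *Let $n\ge4$, let $Z\subset\mathbb R^{n-4}$ be a continuum, and fix $\lambda_0>0$, $\delta\in(0,1)$, $\mu_k\equiv1$ and $C=\mathbb R^n$. There are an operator satisfying (C1)–(C3) and a starting point for which the cluster set of Algorithm 1 is homeomorphic to $Z\times\mathbb T^2$.*

### 3.1. The Flow on the Limit Set

Let $x(t)$ be a solution of (2) or the polygon through the iterates. In both cases, there are points $v(t)\in C$ with
$$\dot x(t)\in K(v(t))\ \text{ a.e.},\qquad|x(t)-v(t)|\to0,$$
and $|x(t)-x^*|$ converges for each dual solution $x^*$. For (2), we have $v=x$.

Assume that $x$ does not converge, and translate so that $0\in\mathrm{Sol}^d(C,f)$. Then $x$ has infinite length. Its limit set $\Omega\subset C$ lies on a sphere about $0$ and contains no dual solution. Projecting $x$ and $f$ onto $\operatorname{span}C$, we may assume that $\operatorname{int}C\ne\varnothing$.

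Given $z\in\Omega$, choose $y\in\operatorname{int}C$ with $\langle f(y),y-z\rangle<0$. By continuity and Lemma 1, there is $r>0$ such that $\langle p,y'-v\rangle\ge0$ whenever $|y'-y|\le r$, $|v-z|\le r/2$ and $p\in K(v)$. Hence $\langle p,y-z\rangle\ge r|p|/2$.

A partition of unity now gives a bounded Lipschitz field $e$ with $\langle\dot x,e(x)\rangle\ge|\dot x|$ at almost all large times. Discard an initial segment and reparametrize so that
$$|\dot x|\le1,\qquad\langle\dot x,e(x)\rangle=1\quad\text{a.e. on }[0,\infty).\tag{4}$$
After a common dilation of space and time, $e$ is $0.01$-Lipschitz. Put $E=\sup|e|\ge1$ and $r_0=10^{-3}E^{-2}$.

An *orbit* is a locally uniform limit on $\mathbb R$ of shifts $x(t_j+\cdot)$ with $t_j\to\infty$. The orbits form a compact shift-invariant set $\mathcal O$. They cover $\Omega$ and satisfy (4).

**Lemma 6.** *From any initial parameters, two orbits can be traversed with continuous nondecreasing parameters whose sum tends to infinity, so that their distance never exceeds its initial value. In case (2), one orbit may be replaced by $x$.*

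*Proof.* Consider intervals $[s,s+h]$ and $[t,t+h]$ on which $|x-v|\le\varepsilon$, and ignore null sets of times. By Lemma 1, either each $s'$ in the first admits a $t'$ in the second with $\langle\dot x(s'),v(t')-v(s')\rangle\ge0$, or the same holds with the intervals exchanged. Integration gives
$$\min\{|x(s+h)-x(t)|^2,|x(s)-x(t+h)|^2\}\le|x(s)-x(t)|^2+2h(h+2\varepsilon).$$
For the pairs in the statement, this inequality holds with $\varepsilon=0$. Repeatedly advance the parameter giving the minimum, let $h\to0$, and apply the Arzelà–Ascoli theorem. □

Orbits tracing the same arc have the same time parametrization, by (4). Thus Lemma 6 gives forward uniqueness, and we obtain a continuous semiflow $z\mapsto z_t$ on $\Omega$.

While an orbit $\sigma$ is within distance $10$ of $z$, the derivative of $\langle\sigma(t)-z,e(z)\rangle$ lies in $[0.9,1.1]$. Consequently, when two orbits are traversed at distance at most $3Er_0$, parameter increments of size at most $1$ satisfy
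$$|\Delta s-\Delta t|\le0.1(|\Delta s|+|\Delta t|)+0.01.\tag{5}$$
In particular, both parameters in Lemma 6 then tend to infinity.

Call $t$ a *visit* of $\sigma$ to $z$ if $\langle\sigma(t)-z,e(z)\rangle=0$ and its *gap*
$$\rho=\min_{|t'-t|\le1}|\sigma(t')-z|$$
is less than $r_0$. Then $|\sigma(t)-z|\le3E\rho$. Distinct visits are more than $8$ apart. Each visit persists, uniquely and continuously, under small changes of $z$ and $\sigma$.

**Lemma 7.** *The semiflow extends to a flow whose trajectories are the orbits, and $\Omega$ is a disjoint union of minimal sets. A visit of $\sigma$ to $\gamma(s_0)$ continues to all $s\in\mathbb R$ with constant gap. In case (2), $\Omega$ is minimal.*

*Proof.* Start Lemma 6 at $\gamma(s)$ and a point realizing the gap. By (5), the gap is nonincreasing in $s$. Hence visits continue forward indefinitely, and distinct visits remain distinct.

First, let $\gamma$ and $\sigma$ belong to minimal subsets of $\mathcal O$, so that they are uniformly recurrent. Suppose a gap passes from above $r$ to below $r$ during an $s$-interval of length $h$. Let $d(s)\le1$ be the upper density in $[0,\infty)$ of visits of $\sigma$ to $\gamma(s)$ with gap below $r$. By (5), $d$ is nondecreasing.

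The crossing of $r$ persists under small changes of both orbits. Uniform recurrence of $\sigma$ therefore gives $c>0$ such that $d(s+h)\ge d(s)+c$ whenever $\gamma(s+\cdot)$ lies in a certain neighborhood of one of the shifts of $\gamma$. This happens for arbitrarily large $s$, a contradiction. So these gaps are constant, and visits also continue backward. Taking gap zero shows that at most one uniformly recurrent orbit passes through each point.

Next, Lemma 6 shows that the distance from an orbit to a closed forward invariant subset of $\Omega$ is nonincreasing once it is below $r_0$. Thus the limit set $\omega(z)$ of each $z\in\Omega$ is the trace of a minimal subset of $\mathcal O$.

Let $A$ be the closure of the union of these traces. For $\varepsilon<r_0$, the open sets $\{\gamma:\operatorname{dist}(\gamma(s),A)<\varepsilon\}$ increase with $s$ and cover $\mathcal O$. Compactness and shift invariance give $A=\Omega$.

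Given $z$, choose $z'$ in one of the traces with $|z-z'|<\varepsilon$. By Lemma 6, the point $z'\in\omega(z')$ is within $\varepsilon$ of $\omega(z)$. Hence $z\in\omega(z)$, and every point lies on a uniformly recurrent orbit. By forward uniqueness from arbitrarily negative times, there are no other orbits. This proves the first two assertions.

In case (2), $x$ comes arbitrarily close to any minimal set and then stays close to it by Lemma 6. That set is therefore $\Omega$. □

For close points $z,w\in\Omega$, put $\rho(z,w)=\min_{|t|\le1}|z-w_t|$. A minimizing point is a *foot* of $z$ on the local orbit of $w$. By Lemma 7, $\rho$ is unchanged when either point slides a little along its orbit. Taking successive feet shows that $\rho$ is symmetric and satisfies the triangle inequality.

When $z$ moves along its orbit, continuation of the visit moves $w$ with it. We say that $z$ *carries* $w$. By uniqueness of continuation, the result is unchanged, up to sliding, if the carrier is replaced by a close point that it carries.

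### 3.2. Transverse Coordinates

Fix a minimal set $M$. If it is a periodic orbit, it is a circle and $n\ge2$. From now on, assume that it is not periodic.

**Lemma 8.** *$M$ is a topological manifold of some dimension $m\ge2$. There are a continuous displacement $a(z,w)\in W=\mathbb R^{m-1}$, defined for close $z,w\in M$, and a function $N$ such that*
$$a(z,w)+a(w,y)=a(z,y),\qquad\rho(z,w)=N(a(z,w)).$$
*Each $b$ in a fixed open ball $B$ about $0$ is the displacement from any given $z$ of exactly one nearby local orbit.*

*Proof.* Fix $o\in M$. Choose a sufficiently small $r_1>0$ different from the countably many gaps of visits of its orbit to $o$. Let $X(z)$ consist of the points $w\in M$ close to $z$ with $\langle w-z,e(z)\rangle=0$ and $\rho(z,w)<r_1$. It is locally compact, and $\rho$ metrizes it. Carrying gives bijective isometries $H_s:X(z)\to X(z_s)$.

Number the returns of the orbit of $z$ to $X(z)$ in time order as $R_jz$, $j\in\mathbb Z$, with $R_0z=z$. Continuation preserves the order of visits, so
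$$H_sR_jz=R_jz_s.\tag{6}$$
The set $\Lambda=\{R_jo:j\in\mathbb Z\}$ is dense in $X(o)$.

For $b=o_s\in\Lambda$ near $o$, let $g_b$ be $H_s$ followed by sliding onto $X(o)$. It maps a ball of fixed radius about $o$ isometrically onto the corresponding ball about $b$, and preserves $\Lambda$. Define $bc=g_b(c)$ and $b^{-1}=g_b^{-1}(o)$. Independence of the carrier gives $g_{bc}=g_bg_c$ near $o$.

Fix $c=R_jo$ near $o$. By the choice of $r_1$, when $b\in\Lambda$ is sufficiently close to $o$, its returns up to index $j$ are exactly the perturbations of those of $o$. Thus $b$ is carried to $R_jb$, up to sliding, as $o$ moves to $c$. By (6),
$$bc=cb\quad\text{for all }b\in\Lambda\text{ sufficiently close to }o.\tag{7}$$
In particular, $g_b\to\mathrm{id}$ on a dense set as $b\to o$. The convergence is uniform on a fixed compact ball, because the maps are isometries.

Since $g_{b'}=g_bg_{b^{-1}b'}$, multiplication is uniformly continuous near $o$. So is inversion, because $\rho(b^{-1},b'^{-1})=\rho(b'b^{-1},bb^{-1})$. Both extend by continuity. A neighborhood of $o$ in $X(o)$ is therefore a locally compact local group with left invariant metric $\rho$. By (F1), we identify it locally with a group $G$.

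Suppose $G$ is not a Lie group. By (F2), taking finite intersections, there are compact subgroups $N_1\supsetneq N_2\supsetneq\cdots$ shrinking to $o$. In a coset of $N_{j+1}$ contained in $N_j\setminus N_{j+1}$, choose $l_j$ nearest to $o$. Let $y_j$ be a foot of $o$ on the local orbit of $l_j$. Along a subsequence, for $i<j$,
$$|y_i-y_j|\ge\rho(o,l_j^{-1}l_i)\ge|y_i-o|\ge|y_j-o|>0.$$
The infinitely many vectors $y_j-o$ then make pairwise angles of at least $\pi/3$, which is impossible in $\mathbb R^n$.

So $G$ is a Lie group. By (7) and density, its identity component is abelian. It has positive dimension because $\Lambda$ accumulates at $o$. Hence $X(o)$ is locally the additive group $W$.

Near $o_s$, slide onto $X(o_s)$ and apply $H_s^{-1}$ to obtain a $W$-valued coordinate $A_s$. These coordinates are defined on balls of a fixed radius, which cover $M$. On overlaps, independence of the carrier gives $A_s=g_c\circ A_{s'}=c+A_{s'}$, where $c=A_s(o_{s'})$. Put $a(z,w)=A_s(w)-A_s(z)$. Together with the sliding time, $A_s$ is a manifold chart. □

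**Lemma 9.** *$M$ is homeomorphic to $\mathbb T^m$.*

*Proof.* Summing displacements along loops defines a homomorphism $H_1(M;\mathbb Z)\to W$. Close the orbit segment from $o$ to a nearby return $R_jo$, $j>0$, by a short path. This loop has nonzero image, so its class is not torsion. Since $H_1(M;\mathbb Z)$ is finitely generated, one continuous map $\chi:M\to\mathbb R/\mathbb Z$ has positive degree on such loops with $R_jo$ arbitrarily close to $o$.

Fix a sufficiently close return of this kind. By (6), the increment of $\chi$ along the orbit from $o_s$ to $R_jo_s$ is continuous in $s$ and always within $1/4$ of an integer. It is therefore always at least $3/4$. The duration of these segments is bounded, by minimality.

Let $I(z,t)$ be the increment of $\chi$ from $z$ to $z_t$. It follows that $I(z,T)\ge1$ for some large $T$ and all $z\in M$. The map
$$\bar\chi(z)=\chi(z)+T^{-1}\int_0^TI(z,t)\,dt$$
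has the positive continuous derivative $I(z,T)/T$ along the flow. Change time so that this derivative is $1$.

A point and a close point carried by it remain close forever. So do the lifts of their $\bar\chi$-values, and hence their new time parameters. The new flow is thus equicontinuous. By (F3) and (F2), $M$ is a torus. □

### 3.3. The Bound $n/2$

Dilate again so that $\Omega$ lies on the unit sphere. This preserves (4). Put $\Phi=1-N^2/2$. For close points of $M$,
$$\langle z,y\rangle\le\Phi(a(z,y)),\tag{8}$$
with equality exactly when $y$ is a foot of $z$.

Let $Y(z,b)$ be the set of feet with displacement $b$. This map is upper semicontinuous with compact values. By (F4) and the Kuratowski–Ulam theorem, there is a residual set $\mathcal G\subset M$ with the following property: for $z\in\mathcal G$, $Y$ is lower semicontinuous at $(z,b)$ for all $b$ in a dense set $B_z\subset B$.

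**Lemma 10.** *There is a Euclidean norm on $W$ with $N(h)=|h|+o(|h|)$. For each $z\in\mathcal G$, there are a proper subspace $V\ni z$ of $\mathbb R^n$ and a linear isometry $L:W\to V\cap z^\perp$ such that*
$$P_V(y'-y)=La(y,y')+o(|y'-y|)\quad\text{as }y,y'\to z\text{ in }M.\tag{9}$$
*Every $Y(z,b)$ contains a point $y_b\in V$.*

*Proof.* Let $V$ be the span of the sets $Y(z,b)$, $b\in B_z$. Upper semicontinuity gives the points $y_b$, with $y_0=z$. Choose a basis $\zeta_i\in Y(z,b_i)$ of $V$, with $b_i\in B_z$. Define $\Psi(h)\in V$ by
$$\langle\zeta_i,\Psi(h)\rangle=\Phi(b_i-h)-\Phi(b_i).$$
Let $y,y'\to z$ have displacements $h,h'$ from $z$, and let $c\to0$. We can choose $\zeta\in Y(y,b_i-c-h)$ tending to $\zeta_i$. By (8),
$$\Phi(b_i-c-h')-\Phi(b_i-c-h)\ge\langle\zeta,y'-y\rangle.$$
Exchanging $y$ and $y'$ yields
$$\Psi(c+h')-\Psi(c+h)=P_V(y'-y)+o(|y'-y|).\tag{10}$$
Take $y=z$ and $y'=y_h$, and compare with $c=0$. We get
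$$\Psi(c+h)-\Psi(c)=\Psi(h)+o(|\Psi(h)|)\quad\text{as }c,h\to0.$$

Telescoping gives $|\Psi(jh)|\ge j|\Psi(h)|/2$ while $jh$ lies in a fixed small ball. Thus $\Psi(h)=O(|h|)$, and $\Psi$ is Lipschitz near $0$. The same relation shows that $D\Psi(c)$ has a limit $L$ as $c\to0$ through points of differentiability. Hence $\Psi$ is strictly differentiable at $0$.

By (10), $y_h-z=Lh+o(|h|)$, so $LW\perp z$. For small $h\neq0$, subadditivity gives $0<N(h)\le\lim_j jN(h/j)=|Lh|$. This limit defines a Euclidean norm independent of $z$. Now $|a(y,y')|\le2|y'-y|$ for close points, and (9) follows from (10). Taking $y=z$ and $y'$ on its orbit shows that $V\ne\mathbb R^n$. □

**Proposition 11.** $2m\le n$.

*Proof. Step 1: a contact argument.* Fix $z\in\mathcal G$, identify $W$ with $LW$, and decompose orthogonally
$$y_b=\Phi(b)z+t_b+\nu_b,\qquad t_b\in W.$$
By (9), $y_c-y_b=c-b+o(|c-b|)$ as $b,c\to0$. In particular, these maps are Lipschitz near $0$. By (8),
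$$\Phi(b-h)\ge\langle y_b,y_h\rangle=\Phi(b)+\langle t_b,h\rangle+o(|h|).$$
Thus $\nabla\Phi=-t$ almost everywhere, and hence everywhere, near $0$. So $\Phi$ is $C^{1,1}$ there. Since $|y_c-y_b|\ge N(c-b)$, at points of differentiability we have
$$|Dy(b)h|\ge|h|.\tag{11}$$

Taking successive feet shows that $\arccos\Phi$ is subadditive. Therefore $\Phi(b)\ge\cos|b|$. Put
$$q(b)=\Phi(b)-1+|b|^2/2,\qquad\beta=\liminf_{b\to0}24q(b)/|b|^4\in[1,\infty].$$
For $0<\beta'<\beta$, the function $g=q-\beta'|b|^4/24$ has a strict local minimum at $0$. On any small closed ball, $g-\langle p,\cdot\rangle$ has an interior minimizer for every sufficiently small $p$. The Lipschitz map $\nabla g$ sends null sets to null sets. So there are such minimizers $b\neq0$, arbitrarily near $0$, at which $y$ is differentiable.

At these points, the symmetric matrix $Q=D^2q(b)=I-Dt(b)$ tends to $0$ with $b$ and satisfies
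$$2\langle Qh,h\rangle\ge\beta'S(h),\qquad S(h):=\tfrac13\big(|b|^2|h|^2+2\langle b,h\rangle^2\big).$$
Consequently, uniformly in $h$,
$$|Dt(b)h|^2\le|h|^2-(\beta'-o(1))S(h),\qquad\langle\nabla\Phi(b),h\rangle^2\le(1+o(1))S(h).$$
By (11) and the first estimate, the component of $Dy(b)$ orthogonal to $W$ is injective. Hence $\dim V\ge2m-2$. If $\beta>1$, take $\beta'>1$. The two estimates then show that $D\nu(b)$ is injective, so $n>\dim V\ge2m-1$.

Suppose from now on that $n<2m$. Then $\beta=1$, and $V$ is a hyperplane at every point of $\mathcal G$.

*Step 2: great circles in $M$.* Choose $h_j\to0$, with $\varepsilon_j=|h_j|>0$, such that $h_j/\varepsilon_j\to h_*$ and $\Phi(2h_j)=\cos2\varepsilon_j+o(\varepsilon_j^4)$. From any $p_0=p\in M$, form a two-sided chain with $p_{i+1}\in Y(p_i,h_j)$. By (8) and $\Phi(h_j)\ge\cos\varepsilon_j$,
$$|p_{i+1}+p_{i-1}-2\Phi(h_j)p_i|^2\le2+2\Phi(2h_j)-4\Phi(h_j)^2\le o(\varepsilon_j^4).$$
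With time step $\varepsilon_j$, a subsequence of these chains converges to a unit speed solution of $c''=-c$. Thus $M$ contains a great circle with $c(0)=p$ and, locally,
$$a(c(\theta),c(\theta'))=(\theta'-\theta)h_*.\tag{12}$$

If $p=z\in\mathcal G$, then (9) gives $P_Vc'(0)=Lh_*$. Both vectors have length one, so $c'(0)=Lh_*$ and $c$ lies in $V$. Applying (9) to $c(\theta)$ and $y_{\theta h_*}$ shows that they coincide for small $\theta$. Hence
$$\Phi(\theta h_*)=\cos\theta,\qquad\nabla\Phi(\theta h_*)=-(\sin\theta)h_*.$$

Now take any $p\in M$ and any unit speed great circle in $M$ through it satisfying (12). Apply (8) to $p'$ and $c(\pm\theta)$, for one fixed small $\theta>0$. Since $\Phi$ is $C^{1,1}$, we obtain, uniformly for close $p,p'\in M$,
$$\langle c'(0),p'-p\rangle=\langle h_*,a(p,p')\rangle+O(|p'-p|^2).\tag{13}$$
Letting $p'\to p$ along a second such circle shows that $w(p):=c'(0)$ is unique. It is continuous by compactness. Therefore
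$$F_\theta p=(\cos\theta)p+(\sin\theta)w(p)$$
is a continuous flow on $M$. By (12), it preserves displacements between close points. It thus maps orbits to orbits, preserving their orientation by continuity in $\theta$.

*Step 3: linearization along one circle.* Choose $z$ with $F_\theta z\in\mathcal G$ for all $\theta\in\pi\mathbb Q$. Let $V_\theta,L_\theta$ be given by Lemma 10 at $F_\theta z$. By (4) and (9), the orbit there has a forward unit tangent $\tau_\theta\perp V_\theta$, and $\langle\tau_\theta,e(F_\theta z)\rangle\ge1$.

Consider all limits $(\xi,\eta,\alpha)$ of the triples
$$\big(y'-y,\ w(y')-w(y),\ a(y,y')\big),\qquad y\ne y',\quad y,y'\to z,$$
normalized to length one. Let $\mathcal J$ be their span, and write $J(\theta)=(\cos\theta)\xi+(\sin\theta)\eta$. By (9) and linearity, every element of $\mathcal J$ satisfies
$$J(\theta)\in L_\theta\alpha+\mathbb R\tau_\theta,\qquad\theta\in\pi\mathbb Q.\tag{14}$$

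We claim that $\xi,\eta$ are linearly independent for every nonzero element with $\alpha=0$. Otherwise, $\tau_\theta=\pm\tau$ for a fixed $\tau$ and all $\theta\in\pi\mathbb Q$ outside one class modulo $\pi$. The continuous function $\langle\tau,e(F_\theta z)\rangle$ has modulus at least one, so the sign is constant. But $F_\pi=-\mathrm{id}$ preserves the orientation of orbits, so $\tau_{\theta+\pi}=-\tau_\theta$. This proves the claim.

By (14) and the claim, $\xi=0$ implies $\alpha=\eta=0$. Hence $|w(y')-w(y)|=O(|y'-y|)$ near $z$, and every limiting chord direction occurs as some $\xi$. So $\eta=U\xi$ for a linear map $U$ defined on the $m$-dimensional space $T=L_0W\oplus\mathbb R\tau_0$, and
$$w(y)=w(z)+UP_T(y-z)+o(|y-z|).\tag{15}$$

Let $J_0$ correspond to $\xi=\tau_0$, and let $J$ correspond to $\xi\in L_0W$. From (14),
$$(|J|^2-|\alpha|^2)\,|J_0|^2=\langle J,J_0\rangle^2.$$
This is an identity between products of quadratic forms in $(\cos\theta,\sin\theta)$. By the claim, $|J_0|^2$ is positive definite, hence irreducible over $\mathbb R$. It must divide $\langle J,J_0\rangle$, which vanishes at $\theta=0$. Thus $\langle J,J_0\rangle\equiv0$ and $|J|\equiv|\alpha|$.

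Take an orthonormal basis $\xi_0=\tau_0,\xi_1,\dots,\xi_{m-1}$ of $T$. Each pair $\xi_i,U\xi_i$ is linearly independent, since the corresponding $J$ never vanishes. Polarization gives, for $i\ne j$,
$$\langle U\xi_i,U\xi_j\rangle=0,\qquad\langle U\xi_i,\xi_j\rangle+\langle U\xi_j,\xi_i\rangle=0.\tag{16}$$

By (9) and invariance of domain, $M$ is near $z$ a Lipschitz graph over a neighborhood of $0$ in $T$, with Lipschitz constant tending to zero at $0$. Lift the triangle with vertices $0,\varepsilon\xi_i,\varepsilon\xi_j$ to this graph. Riemann sums in (13), followed by (15), give
$$0=\oint\langle w(y),dy\rangle=\tfrac12\varepsilon^2\big(\langle U\xi_i,\xi_j\rangle-\langle U\xi_j,\xi_i\rangle\big)+o(\varepsilon^2).$$
Together with (16), this shows that the $m$ planes $\operatorname{span}\{\xi_i,U\xi_i\}$ are mutually orthogonal. This contradicts $n<2m$. □

*Proof of Theorem 3.* A convergent trajectory has $m=0$. Otherwise, apply Lemmas 7 and 9 and Proposition 11. To realize a given $m$, take $C=\mathbb R^n$ and a skew-symmetric linear operator with $m$ rationally independent frequencies. □

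### 3.4. The Bound $n-2$

*Proof of Theorem 4.* The first assertion follows from Lemmas 7 and 9 and Proposition 11. Let $n\ge3$. By (F6), it suffices to show that $\Omega$ has empty interior in the unit sphere of $\mathbb R^n$.

Suppose otherwise. By invariance of domain, the interior and boundary of $\Omega$ are invariant. Hence the interior contains a minimal set $M$. Since $\dim M\le n/2<n-1$, we have $M\neq\Omega$.

Extend the flow to the cone over $\Omega$ by $(cy)_t=cy_t$. This cone contains a neighborhood of $M$. By Lemma 7, close points $x,y$ near $M$ have the following property:
$$\text{for every }t\text{ there is }t'\text{ such that }|x_t-y_{t'}|\le|x-y|.\tag{17}$$
For small $r$, the function $g=\max\{0,r-\operatorname{dist}(\cdot,M)\}$ is therefore invariant. For small $\varepsilon$, the extrema in (F5) involve only close points, so (17) shows that $\psi$ is invariant too. Choose $\varepsilon$ so small that $\psi$ is supported near $M$ and is nonconstant on $\Omega$.

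Let $v\in C$ satisfy $\nabla\psi(v)\ne0$, and let $p\in K(v)$. For a sufficiently small fixed $c>0$, put $y=v-c\nabla\psi(v)$ and $d=|v-y|$. Since $\nabla\psi$ is Lipschitz, $\psi\le\psi(v)$ on $\overline B(y,d)$. By (17), the same holds on every $\overline B(y_t,d)$. If such a ball contains $v$, the first-order condition at $v$ forces $y_t=y$.

Thus $|y_t-v|>|y-v|$ for small $t>0$. The same inequality holds for $\hat y=y/|y|\in\Omega$. The orbit segment from $\hat y$ to $\hat y_t$ is a limit of pieces of the polygon of bounded length, and $|u^j-v^j|\to0$. These pieces therefore contain steps with $\langle p^j,v-v^j\rangle<0$. Lemma 1 gives $\langle p,v^j-v\rangle\ge0$.

Letting $j\to\infty$ and then $t\downarrow0$, we obtain $\langle p,\hat y-v\rangle\ge0$. Hence
$$c\langle\nabla\psi(v),p\rangle\le(1-|y|)\langle p,v\rangle\le|\langle p,v\rangle|.$$
The resulting bound is trivial when $\nabla\psi(v)=0$. Consequently,
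$$\psi(u^{k+1})-\psi(u^k)\le c^{-1}|\langle p^k,v^k\rangle|+O(|u^k-v^k|^2).$$
By (3), $\psi(u^k)$ converges. So $\psi$ is constant on $\Omega$, a contradiction. □

### 3.5. Construction of Large Cluster Sets

Write $\mathbb R^n=\mathbb Re_1\oplus F\oplus\mathbb Re_n$, where $F=\mathbb R^{n-4}\oplus\mathbb C$. Let $P$ be the projection onto $e_n^\perp$. For $\kappa\perp e_n$, put $G_\kappa x=\langle\kappa,x\rangle e_n-\langle e_n,x\rangle\kappa$.

At *level* $l$, put $\theta=2^{-l}$ and $\alpha=\theta^{n+2}$, and fix a maximal $\theta$-separated subset $\mathcal N_l$ of the unit sphere of $F$. A number $\vartheta$ is *badly approximable* if $\inf_{j\ge1}j\operatorname{dist}(j\vartheta,\mathbb Z)>0$. Such numbers are dense.

**Lemma 12.** *There are $T>0$ and a measurable $\zeta:\mathbb R\to F$ with $|\zeta|\le1$ such that the solution of*
$$O'=OG_{\kappa(t)},\qquad O(0)=I,\qquad\kappa(t)=e_1-\zeta(t),$$
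*has the following properties.*

1. *$O(t+T)=O(t)D$. Here $D=-I$ on $\operatorname{span}\{e_1,e_n\}$, $D=I$ on $\mathbb R^{n-4}$, and $D=e^{i\pi\vartheta}$ on $\mathbb C$, with $\vartheta$ badly approximable.*
2. *$|T-\pi|+\int_0^T|\zeta|\le10^{-3}$.*
3. *For every large $l$ and every $\zeta\in\mathcal N_l$, the interval $(0,T)$ contains an interval of length $\alpha$, called a bend, on which $\zeta(t)=\zeta$. On both sides of it are intervals of length at least $\theta^n/2$ on which $|\zeta(t)|\le1/2$.*

*Proof.* The differential equation describes parallel transport along the spherical curve $O(t)e_n$. First work in $\mathbb R^4=\mathbb C^2$. Let $A=\operatorname{diag}(i,3i)$ and $\tau_0=(\cos\epsilon,\sin\epsilon)$. The curve $e^{tA}\tau_0$, $0\le t\le\pi$, joins antipodal points and tends smoothly to a half great circle as $\epsilon\to0$.

Transport along it is $e^{tA}e^{-tA_0}$, where $A_0$ is the compression of $A$ to $\tau_0^\perp$. The angular speed of $A_0$ is $\varpi=(9-8\sin^2\epsilon)^{1/2}$. So the final transport on $\tau_0^\perp$ has eigenvalues $-1$ and $e^{\pm i\pi(3-\varpi)}$.

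Fix a small $\epsilon_0>0$. Replace these curves, for $0\le\epsilon\le\epsilon_0$, by inscribed geodesic polygons with the same large number of sides. The final transport is still close to a reflection, with eigenvalues $-1,e^{\pm i\pi\vartheta}$. Here $\vartheta\ge0$ is continuous in $\epsilon$, zero at $0$ and positive at $\epsilon_0$. Choose a badly approximable value.

Take $e_n=\tau_0$, let $e_1$ be the appropriately signed unit eigenvector for $-1$, and normalize time by $\langle\kappa,e_1\rangle=1$. Then $O(T)=D$, and (2) of the lemma holds with room to spare. Add $\mathbb R^{n-4}$ as a fixed factor.

On the first side of the polygon, $\kappa$ is a constant $\kappa_*$. Since $\#\mathcal N_l=O(\theta^{3-n})$, this side contains disjoint intervals of length $2\theta^n$, one for each $\zeta\in\mathcal N_l$ and each large $l$. On each, replace the transport using
$$e^{2\theta^nG_{\kappa_*}}=e^{G_y}e^{\alpha G_{e_1-\zeta}}e^{G_y}.$$
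To solve for $y$, note that conjugation by the reflection in $e_n^\perp$ inverts the right side. Its logarithm is therefore $G_{y'}$, where $y'$ is smooth in the data and equals $2y$ at $\alpha=0$. The implicit function theorem gives $y=\theta^n\kappa_*+O(\alpha)$. This creates the bends and preserves the other requirements.

Finally, extend by $O(t+T)=O(t)D$. This corresponds to $\zeta(t+T)=-D^{-1}\zeta(t)$. □

*Proof of Theorem 5. Step 1: a field of directions.* Put $\tau(t)=O(t)e_n$ and
$$Q=\{\xi=\xi_1(e_1+w):\ \xi_1>0,\ w\in F,\ |w|<1\}.$$
For $\xi\in\overline Q$,
$$\frac d{dt}O(t)\xi=\langle\kappa(t),\xi\rangle\tau(t),\qquad\langle\kappa(t),\xi\rangle\ge\xi_1(1-|w|)\ge0.\tag{18}$$

The function $t\mapsto\langle\tau(t_0),O(t)\xi\rangle$ vanishes at $t_0$ and $t_0+T$. By Lemma 12(2) and (18), it is nondecreasing on $[t_0,t_0+1]$ and nonincreasing on $[t_0+T-1,t_0+T]$. In between, it is within $0.002\xi_1$ of $\xi_1\sin(t-t_0)$. Using also $\tau(t-T)=-\tau(t)$, we get
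$$\langle\tau(t_0),O(t)\xi\rangle\ge0\ge\langle\tau(t),O(t_0)\xi'\rangle,\qquad0\le t-t_0\le T,\quad\xi,\xi'\in\overline Q.\tag{19}$$
By (18) and (19), $|O(t)\xi-O(t_0)\xi'|$ is nondecreasing in $t$ on this interval. Thus
$$|O(t)\xi-O(t')\xi'|\ge|\xi-\xi'|,\qquad|t-t'|\le T.\tag{20}$$

It follows that $(t,\xi)\mapsto O(t)\xi$ is locally bi-Lipschitz from $\mathbb R\times Q$ onto an open set $U$. Its only identifications are generated by $(t+2T,\xi)\sim(t,D^2\xi)$. Define $p(O(t)\xi)=\tau(t)$. The local Lipschitz constant of $p$ is $O(1/(\xi_1(1-|w|)))$.

Let $\varphi\ge0$ vanish outside $U$, and put $f=-\varphi p/\lambda_0$. Since $\langle p(x),x\rangle=0$, we have $0\in\mathrm{Sol}^d(\mathbb R^n,f)$. By (19), $f$ is quasimonotone on $\mathbb R^n$.

We will construct sequences
$$v^k=u^k+a_kp(u^k),\qquad u^{k+1}=u^k+a_{k+1}p(v^k),\tag{21}$$
and then find $\varphi$ with $\varphi(u^k)=a_k$ and $\varphi(v^k)=a_{k+1}$.

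*Step 2: crossing one bend.* Put $\varepsilon=\min\{\delta/5,1/100\}$. All $a_k$ will be integer powers of $1+\varepsilon$, with consecutive ratios $1$ or $(1+\varepsilon)^{\pm1}$. At level $l$, let $s$ and $a$ be the largest such powers not exceeding $\theta^{3/2}\alpha$ and $\theta^2s^2$, respectively. Put $d=\varepsilon\theta s\alpha/100$. Then
$$\theta^2\alpha=o(s),\qquad\alpha^2=o(s),\qquad s^2/d=O(\theta^{1/2}).\tag{22}$$
We start at a sufficiently large level. Constants are independent of the level.

Follow the iterates in continuous coordinates $(t,\xi)$. A *lap* is the part with $2Ti\le t<2T(i+1)$. We will maintain $1/2\le\xi_1\le1$ and $1-|w|\asymp\theta^2$. Integrating (18) gives, for $x=O(t')\xi'$ and small $|t'-t|$,
$$\xi'=PO(t)^{-1}x+O\big(|t'-t|\,|\langle x,\tau(t)\rangle|\big).\tag{23}$$
Hence a step of size $a$ changes $\xi$ by $O(a^2/\theta^2)$. A lap contains $O(1/a)$ such steps, so together they change $\xi$ by $O(s^2)$.

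Consider a bend $[t_-,t_+]$ of level $l$ with $|\zeta-w|\le10\theta$. There $\langle\kappa,\xi\rangle=O(\theta^2)$, so its spatial width near the iterates is $O(\theta^2\alpha)=o(s)$. On the adjacent intervals, the speed in (18) is bounded below by a positive constant.

Let $\tau_*$ be the value of $\tau$ at the midpoint, and put $\pi_\pm=PO(t_\pm)^{-1}$. Since $G_\kappa^3=-|\kappa|^2G_\kappa$,
$$(\pi_+-\pi_-)x=\frac{2\sin(\alpha|\kappa|/2)}{|\kappa|}\,\langle x,\tau_*\rangle\kappa.\tag{24}$$

Approach the bend with steps of size $a$. Increase the step geometrically to $s$, and then decrease it geometrically to $a$. This takes a total length $O(s)$, during which all directions are $\tau_*+O(\alpha)$. Let $u^k$ be the iterate with $a_k=s$. Given $|b|\le\varepsilon s/4$, we can choose when to begin the increase so that
$$\langle u^k,\tau_*\rangle=b+O(s\alpha).$$

Up to $O(s\alpha)$, the point $v^{k-1}$ is $\varepsilon s/(1+\varepsilon)$ behind $u^k$, while $v^k$ is $s$ ahead. So $v^{k-1}$ and its predecessors lie before the bend, and $v^k$ and its successors lie after it. The steps up to $u^k$ therefore have direction $\tau(t_-)+O(s)$, and the later ones have direction $\tau(t_+)+O(s)$.

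By (23), the incoming and outgoing values of $\xi$ are $\pi_-u^k+O(s^2)$ and $\pi_+u^k+O(s^2)$. Thus (24) gives
$$\Delta\xi=\alpha b\kappa+O(s^2),\qquad\Delta w=-\frac{\alpha b}{\xi_1}(\zeta+w)+O(s^2).\tag{25}$$
Both signs of $b$ are available.

*Step 3: following a prescribed curve.* Every lap contains bends for a rotated copy of $\mathcal N_l$. Only boundedly many of these satisfy $|\zeta-w|\le10\theta$.

The symmetric convex hull of their vectors $\zeta+w$ contains the ball of radius $\theta$. To see this, let $g\in F$ be a unit vector. If $|\langle g,w/|w|\rangle|\ge1/2$, any of these vectors has $|\langle g,\zeta+w\rangle|\ge\theta$. Otherwise, take net points near the two points at distance $5\theta$ from $w/|w|$ along the tangential direction of $g$. Their inner products with $g$ differ by at least $2\theta$.

By (25), one lap can therefore produce any prescribed change of $w$ of size at most $25d$, with error $O(s^2)$.

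Place $Z$ in the ball of radius $1/2$. Since $Z$ is a continuum, it is the cluster set of a sequence $z_l\in Z$ with $|z_{l+1}-z_l|\to0$. Form a polygon in the variables $(z,\eta)$ whose part of level $l$ is
$$(z_l,4^{-l})\to(z_{l+1},4^{-l})\to(z_{l+1},4^{-l-1}).$$
Advance along it by arclength $d$ in each lap, and assign to $(z,\eta)$ the target
$$w^*=\Big(z,\sqrt{(1-\eta)^2-|z|^2}\Big)\in\mathbb R^{n-4}\oplus\mathbb C.$$

Start at the first target with $t=0$ and $|u^0|=1$. In each lap, aim at the next target. When the level changes, decrease the small step geometrically to its new value. Parameters of adjacent levels are comparable. By (22) and induction, each target is reached within $O(s^2)$, and $w=w^*+O(s\alpha)$ throughout the lap.

Each lap contributes $O(s^2)$ to $\sum a_k^2$, and level $l$ has $O(1/d)$ laps. Its total contribution is $O(2^{-l/2})$. Also, (21) gives $|u^{k+1}|^2-|u^k|^2=O(a_k^2)$. Hence $|u^k|$ stays near $1$ and converges to some $R>0$. This verifies the bounds assumed in Step 2.

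*Step 4: the Lipschitz condition.* Assign the value $a_k$ to $u^k$ and $v^{k-1}$. We show that this assignment is $4\varepsilon$-Lipschitz. Take two of these points, with coordinates $(t,\xi)$ and $(t',\xi')$, where $t\le t'$. Use the level of the earlier point, so that both values are at most $s$. Choose $j\ge0$ with $|t'-2Tj-t|\le T$.

*Case 1: $j=0$.* If $t'-t\ge1/2$, their distance is bounded below by a positive constant, by Step 1. Otherwise, all intervening directions have inner product at least $1/2$ with $\tau(t)$. Let the values be $a_k$ and $a_{k'}$, with $k<k'$, and put $\Sigma=\sum_{k<i\le k'}a_i$. Since $|v^{i-1}-u^i|\le2\varepsilon a_i$, the distance is at least $\Sigma/4$. The values differ by at most $\varepsilon\Sigma$.

*Case 2: $j\ge1$.* By (20), the distance is at least $|\xi-D^{2j}\xi'|$. The angular separation of the corresponding targets is at least $c/j$, because $\vartheta$ is badly approximable. Their $(z,\eta)$-coordinates are at least $c\min\{(j-1)d,\theta^2\}$ apart, because consecutive sides of the polygon are perpendicular and $\eta$ is nonincreasing. The distance is therefore at least
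$$c'\max\big\{1/j,\ \min\{(j-1)d,\theta^2\}\big\}-O(s\alpha)\ge c''\sqrt d.$$
By (22), $s=o(\sqrt d)$, which suffices.

Extend the assignment by
$$\varphi(x)=\sup_y\max\{0,\varphi(y)-4\varepsilon|x-y|\},$$
where $y$ ranges over all $u^k$ and $v^k$. A point of level $l$ contributes at most $s$, on a ball of radius $O(s)$. That ball lies in $U$, and $p$ has local Lipschitz constant $O(\theta^{-2})$ there. Since $s/\theta^2\to0$, the field $\varphi p$, extended by zero, is $5\varepsilon$-Lipschitz.

Thus $f$ is $(\delta/\lambda_0)$-Lipschitz. Algorithm 1 keeps $\lambda_k=\lambda_0$ and generates exactly (21).

*Step 5: the cluster set.* The target stays over each $z_l$ for a number of consecutive laps tending to infinity. Since $D^2$ is an irrational rotation, the cluster set is
$$\Big\{\tfrac R{\sqrt2}\,O(t)(e_1+w):\ 0\le t\le2T,\ \ w=\big(z,\sqrt{1-|z|^2}\,e^{i\phi}\big),\ \ z\in Z,\ \phi\in\mathbb R\Big\}.$$
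By Step 1, this parametrization only identifies $(2T,w)$ with $(0,D^2w)$ and collapses intervals of zero speed. Replace $t$ by the fraction $\sigma\in[0,1]$ of the lap's arclength, which is continuous in $(t,w)$. Then
$$(\sigma,z,\phi)\mapsto\big(z,\ e^{2\pi i\sigma},\ e^{i(\phi+2\pi\vartheta\sigma)}\big)$$
induces a homeomorphism onto $Z\times\mathbb T^2$. □

**Corollary 13.** *Let $n\ge4$. Over all problems satisfying (C1)–(C3), the largest dimension of a limit set is $\lfloor n/2\rfloor$ for the system (2) and $n-2$ for Algorithm 1. These values differ exactly when $n\ge5$.*

*Proof.* Apply Theorems 3–5, with $Z$ a cube of dimension $n-4$. □

**Remark 14.** The upper bounds use both finite dimension and a dual solution. Theorem 5 treats $\mu_k\equiv1$, and its proof uses steps in which $u^{k+1}$ passes beyond $v^k$. We do not know whether sufficiently small relaxation parameters force the cluster set to be a single torus.
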